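# Optimal Return Distributions under Partial Observability: A Tight Exponential Bound on the Number of ψ-Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional planners for Partially Observable Markov Decision Processes (POMDPs) replace each α-vector with a ψ-vector, which stores one return distribution per hidden state. We ask how many ψ-vectors are needed to approximate the optimal return distribution at every belief within Wasserstein distance $\varepsilon$. For a fixed POMDP, polynomially many α-vectors approximate the optimal value. We show that the worst-case number of ψ-vectors is $\exp(\Theta(1/\varepsilon))$. The lower bound holds in a single four-state POMDP with rational parameters and discount $1/2$, under every rule for breaking ties. With random rewards, two states come arbitrarily close to the same exponent. Both results follow from a characterization of optimal policies: on an interval of beliefs, the decision regions of a two-state POMDP can be any disjoint, effectively open sets.

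## 1 Introduction

Point-based POMDP solvers rely on the convexity of the optimal value function. A plan that is optimal at one belief is nearly optimal at nearby beliefs, so a modest set of α-vectors approximates the value everywhere (Pineau et al., 2003; Hsu et al., 2007).

Distributional Reinforcement Learning (DistRL) models the whole law of the return (Bellemare et al., 2023). Preuett et al. (2026) bring this view to POMDPs through ψ-vectors and Distributional Point-Based Value Iteration (DPBVI). Assuming a unique optimal policy, they state that finitely many ψ-vectors represent the optimal return distribution. Exact finite representations need not exist in general infinite-horizon problems, even for the value (Sondik, 1978). This suggests a quantitative question: *how many ψ-vectors does accuracy $\varepsilon$ require?*

One might expect a polynomial answer, since the belief ranges over a simplex of fixed dimension. However, plans with almost equal means can have very different return distributions, which is a known source of instability in fully observable control (Bellemare et al., 2017). The answer therefore depends on how intricate the optimal policy can be. We make three contributions:

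- **A Tight Bound on the Number of ψ-Vectors.** One four-state POMDP needs $\exp(\Theta(1/\varepsilon))$ ψ-vectors, although $O(\varepsilon^{-1/2})$ α-vectors approximate its value. Up to the constant in the exponent, this is the cost of listing all distributions on an interval. To our knowledge, no superpolynomial lower bound was known.
- **A Characterization of Two-State Decision Regions.** Every computable pattern of decisions can be built into the optimal policy of a POMDP with one hidden bit.
- **Limits on Distributional Planning.** In a fixed POMDP, greedy selection from any finite set of ψ-vectors has error bounded away from zero, and no algorithm attains a certain constant accuracy at all rational beliefs.

## 2 Setting

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, and a discount $\gamma\in(0,1)$. Action $a$ has a transition matrix $T_a$ and a reward vector $r_a=\mathcal R(\cdot,a)$. The sensor model is given by the diagonal matrices $D_{a,o}=\operatorname{diag}(\Omega(o,s',a))_{s'}$. We call the POMDP *rational* if all these numbers are rational. Rewards are not observed, and they are deterministic except in Theorem 2.

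A *plan* maps finite observation sequences to actions. It is *optimal at* a belief $b$ if it maximizes the expectation of the return $\sum_t\gamma^t\mathcal R(s_t,a_t)$ when $s_0\sim b$. We extend the optimal value homogeneously to nonnegative row vectors $x$, and write $|x|$ for the sum of the entries. Then

$$V(x)=\max_a Q_a(x),\qquad Q_a(x)=x\cdot r_a+\gamma\sum_oV(xT_aD_{a,o}).$$

A plan is optimal exactly when it takes a maximizing action after each history of positive probability. For states named $0$ and $1$, the *odds* of $x$ are $x_1/x_0$.

### 2.1 ψ-Vectors

A ψ-vector is a tuple $\Psi=(\psi^s)_{s\in\mathcal S}$ of laws on $\mathbb R$ with finite means. At belief $b$ it predicts the mixture $\langle\Psi,b\rangle=\sum_sb_s\psi^s$. An *optimal law at $b$* is the return distribution of a plan that is optimal at $b$.

A set $\Gamma$ of ψ-vectors *$\varepsilon$-covers* $b$ if $W_1(\langle\Psi,b\rangle,Z)\le\varepsilon$ for some $\Psi\in\Gamma$ and some optimal law $Z$ at $b$. Here $W_1$ is the 1-Wasserstein distance. Let $N(\varepsilon)$ be the least size of a set that $\varepsilon$-covers every belief.

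This definition favors the planner. The vectors need not come from plans, any rule may select among them, and ties between optimal plans may be broken conveniently. Our lower bounds also hold for $W_p$ with $p>1$, since $W_p\ge W_1$.

### 2.2 Computation in Decision Processes

A set of reals is *effectively open* if it is the union of a computably enumerable family of open intervals with rational endpoints.

Infinite-horizon POMDP planning is undecidable (Madani et al., 2003). The standard proofs use probabilistic automata, for which Rote (2024) obtains undecidability with seven states, or six if states have rational outputs. Our construction uses observations and needs two hidden states. It borrows the simulation of machines by piecewise linear maps (Koiran et al., 1994; Siegelmann and Sontag, 1995). It also removes subtraction from such maps by adding a common offset, as Balaji et al. (2019) do for finite-horizon MDPs. The new step is to run the resulting recurrence along the belief line of a single hidden bit.

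## 3 The Number of ψ-Vectors

### 3.1 A General Upper Bound

**Proposition 1.** *If all returns lie in an interval of length $\Lambda$, then $N(\varepsilon)\le4^{\lceil2\Lambda/\varepsilon\rceil}$. If every belief has a unique optimal action, then $N(\varepsilon)=1$.*

*See Appendix A.1 for proof.*

The first bound is the classical covering bound for monotone functions and uses nothing about planning. The second explains why we do not assume uniqueness: imposed at every belief, it forces one action to be optimal everywhere.

### 3.2 Lower Bounds

**Theorem 1.** *There is a rational four-state POMDP with $\gamma=1/2$ such that, for all sufficiently small $\varepsilon$:*

1. *Every set of fewer than $\exp(1/(600\varepsilon))$ ψ-vectors fails to $\varepsilon$-cover a set of beliefs of relative volume at least $1/(144\log_2^2(1/\varepsilon))$.*
2. *The optimal value is uniformly $\varepsilon$-approximated by $O(\varepsilon^{-1/2})$ α-vectors.*

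*In particular, $\log N(\varepsilon)=\Theta(1/\varepsilon)$.*

*See Appendix A.2 for proof.*

The POMDP does not depend on $\varepsilon$. The volume bound shows that the exponential cost remains even if the planner may ignore a fraction of the simplex that is polynomially small in $\varepsilon$.

**Theorem 2.** *For every $\nu\in(0,1)$ there is a rational two-state POMDP with $\gamma=1/2$ such that $N(\varepsilon)\ge\exp(\varepsilon^{-\nu})$ for all sufficiently small $\varepsilon$. Its rewards are random, with at most two values for each state-action pair.*

*See Appendix A.3 for proof.*

## 4 Programming the Optimal Policy

Fix a rational $\rho\in(1,2]$ and put

$$T=\begin{pmatrix}\frac12&\frac12\\[2pt] \frac1{1+\rho}&\frac\rho{1+\rho}\end{pmatrix},\qquad D_\pm=\frac1{2\rho}\operatorname{diag}(1,\rho^{\pm1}).$$

Both diagonal entries of $D_++D_-$ are below $1$. The transition $T$ sends odds $z$ to

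$$\tau(z)=\frac{1+\rho+2\rho z}{1+\rho+2z},$$

an increasing bijection from $[0,\infty]$ to $[1,\rho]$.

**Theorem 3.** *Let $\gamma\in(0,1)$ be rational, let $K\ge2$, and let $U_1,\dots,U_K\subseteq(1/2,4)$ be disjoint, effectively open sets. There is a rational two-state POMDP with discount $\gamma$, distinguished actions $1,\dots,K$ called moves, and distinguished observations $+,-$ called signals, such that:*

1. *Every move has reward $0$, transition matrix $T$, and signal likelihoods $D_\pm$.*
2. *At odds $z\in[1/2,4]$, only moves are optimal. If $z\in U_a$, then $a$ is the only optimal action. If $z$ lies in no $U_a$, then all moves are optimal.*
3. *After a move produces an observation other than a signal, no optimal plan uses a move again.*

*See Appendix A.4 for proof.*

The condition on the sets is also necessary. In a rational POMDP, value iteration computes each $Q_a$ uniformly to any accuracy, so the region where an action is uniquely optimal is effectively open.

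**Corollary 1.** *Let $(I_j)$ be a computable sequence of disjoint open subintervals of $(1,\rho)$ with rational endpoints. Let $\sigma(j,h)$ be a partial computable function from indices $j$ and signal words $h$ to moves. The sets in Theorem 3 can be chosen so that, from initial odds in $I_j$, every optimal plan plays a move after each signal word $h$. This move is $\sigma(j,h)$ whenever that is defined.*

*See Appendix A.5 for proof.*

### 4.1 The Construction

We place the steps of a computation at odds $y/\beta,\ y/\beta^2,\ y/\beta^3,\dots$, where $\beta$ is a large constant. An observation whose likelihood ratio is a power of $\beta$ lets the Bellman equation at one of these sites read the value at another.

The same actions are available at every site, whereas different steps of the computation need different instructions. We resolve this by giving every $m$-th site a doubled normalized value. Each instruction looks for this marker at its own offset and is suboptimal unless it finds it. The computation enumerates the sets $U_a$, and the moves consult its output through rare observations.

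## 5 Consequences for Distributional Planning

DPBVI keeps a finite set $\Gamma$ and, at belief $b$, selects a vector maximizing the mean of $\langle\Psi,b\rangle$. Let $Z_\Gamma(b)$ be the resulting prediction, with ties broken by a fixed order on $\Gamma$.

**Corollary 2.** *There is a rational four-state POMDP with $\gamma=1/2$ such that:*

1. *For every finite $\Gamma$, the supremum over $b$ of the $W_1$ distance from $Z_\Gamma(b)$ to the set of optimal laws at $b$ is at least $1/8$.*
2. *No algorithm, given a rational belief, always returns a finitely supported rational law at distance less than $1/8$ from an optimal law.*

*There is also a fixed rational two-state POMDP in which no algorithm returns an optimal action at every rational belief.*

*See Appendix A.6 for proof.*

The first error cannot be removed by adding belief points, atoms or backups. The mean of the optimal law, in contrast, is computable to any accuracy.

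## 6 Conclusion

We determined the worst-case number of ψ-vectors needed to approximate optimal return distributions, up to the constant in the exponent. The economy of α-vectors does not carry over, because a convex value function is compatible with an arbitrarily intricate computable policy.

Our lower bounds concern exactly optimal plans. The examples have extremely small action gaps and large, though fixed, action and observation sets. A planner that accepts $\varepsilon$-optimal plans can take one plan from each point of a belief grid and store only $O(\varepsilon^{-(|\mathcal S|-1)})$ ψ-vectors. Guarantees for distributional planners are therefore better stated for the plan they return than for an optimal one. We leave open whether two or three states attain the exponent of Theorem 1 exactly.

## Appendix A: Proofs

Appendices A.2 and A.3 use Theorem 3 and Corollary 1, which are proved independently in Appendices A.4 and A.5.

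### A.1 Proof of Proposition 1

Suppose that returns lie in $[0,\Lambda]$, and let $k=\lceil2\Lambda/\varepsilon\rceil$. On each interval $[j\Lambda/k,(j+1)\Lambda/k)$ with $0\le j<k$, replace a distribution function $F$ by $\lfloor kF(j\Lambda/k)\rfloor/k$. Put the remaining mass at $\Lambda$. The $L^1$ error, which equals the $W_1$ error, is at most $2\Lambda/k$. At most $\binom{2k}k\le4^k$ laws arise. Each gives a ψ-vector with that law in every component.

If optimal actions are unique, the regions of the actions are disjoint open sets covering the connected simplex. One region is therefore the whole simplex. The ψ-vector of the corresponding constant plan is exact. ∎

### A.2 Proof of Theorem 1

**A counting lemma.** Let $\chi_1,\dots,\chi_L$ be bounded, nonnegative, 1-Lipschitz functions on $\mathbb R$, no two of which are positive at the same point. A law $Z$ *displays* $f\in\{0,1\}^L$ *at level* $\delta$ if

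$$\int\chi_i\,dZ=0\ \text{ when } f_i=0,\qquad\int\chi_i\,dZ\ge\delta/L\ \text{ when } f_i=1.$$

**Lemma 1.** *Fix a ψ-vector $\Psi$. At most a fraction $(L+1)^{|\mathcal S|}e^{-L/8}$ of all $f$ are displayed at level $\delta$ by a law within $\delta/8$ of some mixture $\langle\Psi,b\rangle$.*

*Proof.* Suppose that $Z$ displays $f$ and is within $\delta/8$ of $\langle\Psi,b\rangle$. Put $v_i(b)=\int\chi_i\,d\langle\Psi,b\rangle$. Every signed sum $\sum_i\pm\chi_i$ is 1-Lipschitz, so

$$\sum_i\Big|v_i(b)-\int\chi_i\,dZ\Big|\le\delta/8.$$

Define $\hat f_i(b)=1$ if $v_i(b)>\delta/(2L)$, and $\hat f_i(b)=0$ otherwise. Each disagreement between $\hat f(b)$ and $f$ contributes at least $\delta/(2L)$ to the sum. Hence there are at most $L/4$ disagreements.

The functions $v_i$ are linear in $b$. By the bound on cells of a hyperplane arrangement, $\hat f(b)$ takes at most $\sum_{j\le|\mathcal S|}\binom Lj\le(L+1)^{|\mathcal S|}$ values. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of the cube. ∎

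**Adding a fair coin.** Take any POMDP from Theorem 3 with $\gamma=1/2$, $\rho=2$, and two moves named *bet* and *hold*. Subtract a constant from all its rewards to make them nonpositive. This preserves the optimal plans.

Add two states $\uparrow,\downarrow$ with signs $+1,-1$, and no transitions between old and new states. Arrival in a new state always produces its sign as the signal. In a new state of sign $\xi$:

- *Bet* pays $\xi$ and draws the next sign uniformly.
- Every other action pays $\xi/2$ and keeps the state.

The reward at time $t$ is thus $\xi_t-\frac12\xi_{t+1}+\frac12\mathbf 1[a_t=\textit{bet}]\,\xi_{t+1}$. The return from a new state telescopes to

$$\xi_0+\sum_{t\ge0}2^{-t-1}\,\mathbf 1[a_t=\textit{bet}]\,\xi_{t+1}.\tag{1}$$

Its mean is $\xi_0$ under every plan. So whenever $b_0+b_1>0$, the optimal plans at $b$ are exactly those of the two-state POMDP at odds $b_1/b_0$. Returns from the states $0$, $1$ and $\downarrow$ are nonpositive.

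**The value.** The optimal value is $b_\uparrow-b_\downarrow$ plus the two-state value of $(b_0,b_1)$. On normalized beliefs, the latter is a convex Lipschitz function of one variable. Split its domain into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$, inside each of which the slope varies by at most $\sqrt\varepsilon$. One optimal α-vector from the interior of each interval gives error at most $\varepsilon$. This proves part 2.

**The plans.** For each $n\ge1$, divide

$$J_n=\Big(1+\frac1{n+1},\,1+\frac1n\Big)$$

into equal open intervals $I_{n,f}$, one for each $f:\{\pm1\}^n\to\{0,1\}$. By Corollary 1, we may prescribe the following behavior from odds in $I_{n,f}$:

- At times $0,\dots,n-1$, bet.
- At time $n$, after signals $h$, hold if $f(h)=1$ and bet if $f(h)=0$.
- After time $n$, hold.

Let $L=2^n$. The $L$ points $c_h=1+\sum_{t=1}^n2^{-t}h_t$ lie in $[2^{-n},2-2^{-n}]$ and are spaced $2^{1-n}$ apart. From $\uparrow$, each word $h$ has probability $2^{-n}$. By (1), the return is then $c_h$ if $f(h)=1$, and $c_h\pm2^{-n-1}$ otherwise.

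Put $\chi_h(v)=\max(0,\,2^{-n-1}-|v-c_h|)$. If $b$ has odds in $I_{n,f}$, every optimal law $Z$ at $b$ satisfies

$$\int\chi_h\,dZ=b_\uparrow\,2^{-2n-1}f(h).$$

If also $b_\uparrow\ge1/2$, then $Z$ displays $f$ at level $\delta=2^{-n-2}$.

**The count.** Choose the largest $n$ with $2^{-n-5}\ge\varepsilon$. Then $\varepsilon\le\delta/8$ and $1/(64\varepsilon)<L\le1/(32\varepsilon)$. For small $\varepsilon$, the assumption $|\Gamma|<\exp(1/(600\varepsilon))$ gives $|\Gamma|(L+1)^4e^{-L/8}\le1/2$. By Lemma 1, for at least half of all $f$, no belief with odds in $I_{n,f}$ and $b_\uparrow\ge1/2$ is covered.

For a uniform belief, $b_\uparrow$ is independent of the odds and exceeds $1/2$ with probability $1/8$. The odds have density $(1+z)^{-2}\ge1/9$ on $(1,2)$. The uncovered volume is therefore at least

$$\frac12\cdot\frac18\cdot\frac19\cdot\frac1{n(n+1)}\ge\frac1{144\log_2^2(1/\varepsilon)}.$$

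This proves part 1. Proposition 1 gives the matching upper bound on $\log N(\varepsilon)$. ∎

### A.3 Proof of Theorem 2

Choose an integer $k\ge1$ and a rational $\rho\in(1,2]$ such that, with $q=k+3$,

$$\nu'=\frac k{q\log_2(2\rho^2)}>\nu.$$

Label the moves $0,1,\dots,2^k$, and identify signal words of length $k$ with $1,\dots,2^k$. Computably assign disjoint rational intervals $I_{n,f}\subseteq(1,\rho)$ to all $n\ge1$ and $f:\{1,\dots,2^k\}^n\to\{0,1\}$. Use Corollary 1 to prescribe the following behavior from $I_{n,f}$, as long as only signals are seen:

- At time $qj$, for $1\le j\le n$, play the number $c_j$ spelled by the last $k$ signals.
- At time $q(n+1)$, play $f(c_1,\dots,c_n)$.
- At all other times, play $0$.

Scale all rewards to have absolute value at most $2^{-q}/8$. Then replace the zero reward of move $a$ by $\pm a$, with an independent fair sign. Neither change affects optimality.

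Under any optimal plan, part 3 of Theorem 3 shows that the return is

$$\sum_{j=1}^{n+1}d_j2^{-qj}+E.$$

Here $d_j$ is the reward of the move at time $qj$ if only signals have been seen by then, and $d_j=0$ otherwise. The term $E$ collects the rewards of actions other than moves. If the first $q(j-1)$ observations are signals, then

$$|E|\le2^{-qj}/8.\tag{2}$$

In any digit string bounded in absolute value by $2^k$, the digits after position $j$ contribute at most $2^{-qj}/7$ in absolute value.

Let $\Delta=2^{-q(n+1)}$ and $L=2^{kn}$. For each $c=(c_1,\dots,c_n)$, let $X_c$ be the set of numbers with digit strings $(\pm c_1,\dots,\pm c_n,\pm1)$. By the tail bound, the sets $X_c$ are disjoint subsets of $\Delta\mathbb Z$. Lemma 1 therefore applies to

$$\chi_c(v)=\max\big(0,\ \Delta/2-\operatorname{dist}(v,X_c)\big).$$

Suppose $f(c)=0$. The realized digits then differ from those of any given point of $X_c$. Let $j$ be the first position of disagreement. The earlier digits are nonzero, so (2) applies. The return is at distance at least $(1-\frac27-\frac18)2^{-qj}>\Delta/2$ from that point. Hence $\chi_c$ has expectation zero.

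Suppose $f(c)=1$. Under a move, each signal has conditional probability at least $1/(2\rho^2)$. So with probability at least $\rho^{-2q(n+1)}/L$, the first $q(n+1)$ observations are signals spelling $c$. On this event, (2) with $j=n+2$ gives $\chi_c\ge\Delta/4$.

Every optimal law from $I_{n,f}$ thus displays $f$ at level $\delta_n=\frac14(2\rho^2)^{-q(n+1)}$. Take the largest $n$ with $\delta_n/8\ge\varepsilon$. Then $L=\Theta(\varepsilon^{-\nu'})$, and Lemma 1 gives

$$N(\varepsilon)\ge e^{L/8}/(L+1)^2\ge\exp(\varepsilon^{-\nu})$$

for small $\varepsilon$. ∎

### A.4 Proof of Theorem 3

The sets $Y_a=\tau(U_a)\subseteq(1,2)$ are disjoint and effectively open. Throughout the proof, $y$ ranges over $[1,2]$.

**Step 1: A piecewise linear enumerator.** Machines with finitely many counters, increments, guarded decrements and zero tests compute all partial recursive functions (Minsky, 1967). Add two registers $l,l'\in[0,1]$. A register can be reset to zero, halved, or replaced by its average with $1$. These operations write any dyadic rational in $[0,1)$. Also add instructions "emit $a$".

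Each $Y_a$ is an enumerable union of intervals with dyadic endpoints in $(1,2)$. So there is such a machine that runs forever, and for which $Y_a$ is the union of the intervals $(1+l,1+l')$ at the times it emits $a$.

Describe its configuration by a vector $v$. The coordinates are a unit $e=1$, the input $y$, one indicator bit per instruction, the counters, the registers, and outputs $g_1,\dots,g_K$. Counters, registers and outputs start at zero. The next value of $g_a$ is

$$\max\big(0,\ \min(y-e-l,\ e+l'-y)\big)$$

if the current instruction emits $a$, and zero otherwise.

One step of the machine is a map $F$ built from rational linear forms, maxima and minima. Indeed, positivity of a counter $c$ is the bit $\min(c,e)$, and the negation of a bit $p$ is $e-p$. The product of a bit with a number in $[0,1]$ is their minimum. Counters change by adding or subtracting instruction bits.

Thus $F$ is positively homogeneous. Along $v_t=F^t(v_0(y))$, the outputs satisfy $0\le g_{a,t}(y)\le1$ and

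$$y\in Y_a\iff g_{a,t}(y)>0\text{ for some }t.\tag{3}$$

**Step 2: A monotone recurrence.** We can write $F=F^+-F^-$, where every coordinate of $F^\pm$ is a maximum of finitely many rational linear forms. This holds because such differences are closed under rational linear combinations, and

$$\max(f-g,\ f'-g')=\max(f+g',\ f'+g)-(g+g').$$

Let $d$ be twice the dimension of $v$, and put $\theta=1/(16d)$ and $\eta=\theta/8$. For $s=(p,p')\in\mathbb R^d$, let $\pi s=p-p'$, and let $\Sigma(s)$ be the sum of all coordinates. Define

$$H(s)=\tfrac{3\theta}2\Sigma(s)\mathbf 1+\lambda\big(F^+(\pi s),F^-(\pi s)\big),\qquad C_a(s)=\tfrac{3\theta}2\Sigma(s)+\tfrac\theta2(\pi s)_{g_a}.$$

For a small rational $\lambda>0$, each coordinate of $H$ is a maximum of linear forms with all coefficients in $[\theta,2\theta]$. Each $C_a$ is such a form as well. The coefficients of any one form sum to at most $1/8$.

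Set $s_0=-2\eta\mathbf 1+\frac\eta2(v_0(y),0)\in[-2\eta,-\eta]^d$ and $s_{t+1}=H(s_t)$. Since $\pi H(s)=\lambda F(\pi s)$, we have $\pi s_t=\frac\eta2\lambda^tv_t$. The map $H$ is monotone, $H(0)=0$, and $H(s_0)\ge-\frac\eta4\mathbf 1\ge s_0$. Hence $s_t$ is nonpositive and nondecreasing in $t$.

Put $m=d+K+1$. Fix an integer $\beta\ge\max(48,2/\gamma)$, and let $\mu=\beta^{-2m-1}$. Define

$$A_{0,a}=-2\eta,\qquad A_{t,a}=\sum_{j\ge0}\mu^jC_a(s_{t-1+j})\quad(t\ge1).$$

Then

$$A_{1,a}-A_{1,a'}=\frac{\theta\eta}4\sum_{t\ge0}(\mu\lambda)^t(g_{a,t}-g_{a',t}).\tag{4}$$

The vector $w_t=(s_t,A_{t,1},\dots,A_{t,K})$ lies in $[-2\eta,0]^{m-1}$ and is nondecreasing in $t$. Also, $w_0$ is a rational affine function of $y$.

For $t\ge1$ we have $s_t=H(s_{t-1})$ and $A_{t,a}=C_a(s_{t-1})+\mu A_{t+1,a}$. So each coordinate $w_{t,i}$ is the maximum of a finite list of forms

$$\sum_jc_jw_{t-1,j}+c'w_{t+1,i},\qquad c_j\ge0,\quad\theta\le\sum_jc_j\le\tfrac18,\quad c'\in\{0,\mu\}.\tag{5}$$

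The list depends only on $i$. For each form, write $c=c'+\sum_jc_j\le1/4$.

**Step 3: A model with termination.** We first allow the process to stop. An action then consists of a linear reward $\tilde r(x)$, a transition matrix $P$, and finitely many nonnegative diagonal *branch matrices* $E$ with $\sum E\le\gamma I$. Its value is

$$\tilde r(x)+\sum_EV(xPE).$$

Maximizing over actions gives a monotone $\gamma$-contraction $\mathcal B$ on continuous, positively homogeneous functions, under the norm $\sup_{|x|=1}|V(x)|$. Let $V$ be its fixed point.

Put $B=2y-1\in[1,3]$ and $M=\operatorname{diag}(\beta^2,\beta)$. Define the *sites*

$$x^{(n)}=(\beta^{2n+1},\ \beta^ny),\qquad n\in\mathbb Z,$$

so that $x^{(n)}M^j=x^{(n+j)}$. The intended values at the sites $n\ge0$ are

$$u_{mt}=2B,\qquad u_{mt+i}=B+w_{t,i}\quad(1\le i<m).$$

For $0\le n<m$, write $u_n=\xi_ny-\zeta_n$. Since $w_0$ is affine in $y$ with entries in $[-2\eta,0]$, we have $0<\xi_n\le4$ and $\zeta_n\ge1/2$.

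The following *static* actions have $P=I$.

| Action | Reward | Branch matrices |
|---|---|---|
| Load $n$, for $0\le n<m$ | $\xi_n\beta^{-n}x_1-\zeta_n\beta^{-2n-1}x_0$ | none |
| Cash | $12x_1-48x_0$ | none |
| Copy | $0$ | $M^{-m}$ |
| One gate for each $i$ and each of its forms (5) | $0$ | $\frac{1-c}2M^{-i}$, all $c_jM^{j-i-m}$, and $c'M^m$ |

Every exponent of $M$ in the table is negative except in $c'M^m$, and $c'M^m\le I/\beta$. So the branch matrices of a static action sum to at most $(2/\beta)I\le\gamma I$.

Move $a$ has $P=T$ and two signal branches $\gamma D_\pm$. With $\ell(x)=10x_1-2x_0$, its reward is

$$\ell(x)-\gamma\,\ell(xTD_+)-\gamma\,\ell(xTD_-).$$

Put $n_a=m+d+a<2m$ and $\omega_a=(\beta^{2m}-\beta^{n_a})/(\beta^{2m}-1)\in(0,1)$. With $G=\kappa\operatorname{diag}(\beta,1)$, move $a$ also has three *query* branches

$$GM^{n_a},\qquad(1-\omega_a)G,\qquad\omega_aGM^{2m}.$$

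Choose a rational $\kappa>0$ so small that, for every $a$, their sum is at most both $\gamma(I-D_+-D_-)$ and $\frac{1-\gamma}{12}I$. Their entries for state $1$ sum to $\kappa(1+\beta^{2m})$, which does not depend on $a$.

**Step 4: Global bounds.** We claim that

$$\max(0,\ell(x))\le V(x)\le W(x):=\max(11x_1-x_0,\ 4x_1,\ 12x_1-48x_0).\tag{6}$$

Use $W\le12x_1$ as the continuation value. A load is worth at most $4x_1$. A copy or gate is worth at most $24x_1/\beta\le4x_1$. Cash is one of the terms of $W$.

Signal branches lead to odds in $[1/\rho,\rho^2]\subseteq[1/2,4]$, where $W(x)=\ell(x)+|x|$. A move is therefore worth at most

$$\ell(x)+\gamma|x|+(1-\gamma)|x|=11x_1-x_0.$$

Hence $\mathcal BW\le W$, which gives $V\le W$.

With continuation value $\max(0,\ell)$, copy is worth at least $0$ and a move at least $\ell(x)$. This gives the lower bound in (6).

The bounds on individual actions remain valid with continuation value $V$. They have three consequences:

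- $V(1,0)=0$ and $V(0,1)=12$, and no move is optimal at either vertex.
- No move is optimal at a site $n\ge0$, because its odds are at most $2/\beta<1/11$.
- Only moves are optimal at odds in $[1/2,4]$, because there $\ell(x)>4x_1$ and cash is nonpositive.

**Step 5: The values at the sites.** Fix $y$. We show that $V(x^{(n)})=u_n$ for all $n\ge0$.

For $n<0$, define $u_n=V(x^{(n)})$. By (6), these values are at most $24/\beta\le1/2$. Consequently $u_n\le2B$ for all $n$, and $u_n\le B$ when $m\nmid n$. For $n\ge0$ we have $u_n\ge B-\theta/4>7B/8$.

We evaluate each static action at a site $n\ge0$, using $u$ for the continuation values.

- *Cash* has negative value.
- *Load $j$* has value $\xi_jy\beta^{n-j}-\zeta_j\beta^{2(n-j)}$. This equals $u_n$ if $n=j$, is negative if $n>j$, and is at most $8/\beta<u_n$ if $n<j$.
- *Copy* has value $u_{n-m}$. This is below $u_n$ if $n<m$. If $n\ge m$, it is at most $u_n$ because $w_t$ is nondecreasing, with equality when $m\mid n$.
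- *A gate for $i$, with $n\not\equiv i\pmod m$,* has value at most $\frac{1-c}2B+2cB\le\frac78B<u_n$.
- *A gate for $i$, with $n=i$,* has value at most $(1-c)B+\frac B2\sum_jc_j+c'B\le B-\frac\theta2<u_n$.
- *A gate for $i$, with $n=mt+i$ and $t\ge1$,* has value exactly $B$ plus its form (5). The best such gate has value $u_n$.

In every case the maximum is $u_n$. By Step 4, the numbers $V(x^{(n)})$ solve the same equations, with the same values at negative indices. The finite quantity

$$\sup_{n\ge0}\frac{|u_n-V(x^{(n)})|}{|x^{(n)}|}$$

is then at most $\gamma$ times itself, since $\sum_E|x^{(n)}E|\le\gamma|x^{(n)}|$. It must be zero.

The list also shows that an optimal action at a site $n\ge0$ branches only to sites with nonnegative indices.

Now let $x$ have odds $z$. Then $xT=x_0'(1,y)$ with $x_0'>0$ and $y=\tau(z)$. The queries of move $a$ lead to the sites $n_a$, $0$ and $2m$, and contribute $\kappa x_0'(3B+A_{1,a})$. All other terms are the same for every move. Hence

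$$Q_a(x)-Q_{a'}(x)=\kappa x_0'\,(A_{1,a}-A_{1,a'}).$$

By (3) and (4), this is positive for every $a'\ne a$ when $z\in U_a$. It is zero when $z$ lies in none of the sets.

**Step 6: Removing termination.** Turn each branch $E$ into an observation with likelihood matrix $E/\gamma$. Give the unused probability $p(s')$ in each next state $s'$ to an observation that reveals $s'$. Subtract $12\gamma P(s,1)p(1)$ from that action's reward in state $s$.

Because $V(1,0)=0$ and $V(0,1)=12$, this subtraction cancels the value of the new observations. The resulting rational POMDP therefore has the same $V$ and the same action values.

All moves have the same $p(1)$, so they have the same reward vector $r$. Put $\phi=(I-\gamma T)^{-1}r$, and replace every reward vector $r_a$ by $r_a-(I-\gamma T_a)\phi$. This is potential shaping (Ng et al., 1999). It subtracts $x\cdot\phi$ from every action value and gives the moves reward zero. Parts 1 and 2 follow.

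Finally, an observation other than a signal takes a move to a vertex or to a site $n\ge0$. By Steps 4 and 5, optimal actions at such beliefs are static and lead only to such beliefs. This proves part 3. ∎

### A.5 Proof of Corollary 1

A move followed by the signal $\pm$ sends odds $z$ to $\varphi_\pm(z)=\rho^{\pm1}\tau(z)$. These maps are injective. On $(0,\infty)$, the range of $\varphi_-$ is $(1/\rho,1)$ and the range of $\varphi_+$ is $(\rho,\rho^2)$.

Let $\varphi_h$ be the update along the word $h$, and let $z\in(1,\rho)$. The position of $\varphi_h(z)$ relative to $(1,\rho)$ shows whether $h$ is empty and, if it is not, gives its last letter. Inverting one letter at a time recovers $h$ and $z$. The intervals $\varphi_h(I_j)$ are therefore pairwise disjoint. They lie in $(1/2,4)$ and have computable rational endpoints.

Apply Theorem 3 to

$$U_a=\bigcup\{\varphi_h(I_j):\sigma(j,h)=a\}.$$

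Both signals have positive probability under every move. The claim follows from part 2 of Theorem 3 by induction on the length of $h$. ∎

### A.6 Proof of Corollary 2

There are disjoint, computably enumerable sets $P,P'$ of positive integers such that no computable set contains $P$ and avoids $P'$ (Kleene; see Rogers, 1967). Both sets are necessarily infinite.

Apply Corollary 1 with $\rho=2$, $\gamma=1/2$, and the intervals $J_n$ of Appendix A.2. From $J_n$, prescribe *bet* as the first action if $n\in P$, and *hold* if $n\in P'$. Prescribe *hold* after every nonempty signal word. An algorithm returning an optimal action at the midpoint of each $J_n$ would separate $P$ from $P'$. This proves the two-state claim.

Now add the coin as in Appendix A.2. Let $b^{(n)}$ have $b_\uparrow=1/2$, $b_\downarrow=0$, and odds at the midpoint of $J_n$. Put $\chi(v)=\max(0,\frac12-|v-1|)$. By (1), every optimal law $Z$ at $b^{(n)}$ satisfies

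$$\int\chi\,dZ=0\ \text{ if } n\in P,\qquad\int\chi\,dZ=\tfrac14\ \text{ if } n\in P'.$$

Given an approximation with error below $1/8$, comparing its integral of $\chi$ with $1/8$ would separate the two sets. This proves part 2.

The beliefs $b^{(n)}$ converge monotonically along a segment, on which the mean of each $\langle\Psi,b\rangle$ is affine. For finite $\Gamma$, the selected vector is therefore the same for all large $n$. Hence $\int\chi\,dZ_\Gamma(b^{(n)})$ converges. The limit is at distance at least $1/8$ from one of $0$ and $1/4$, and both targets occur infinitely often. This proves part 1. ∎

## References

- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.
- M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
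- D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.
- P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.
- O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
- J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*, 2003.
- L. Preuett, Q. Zhang, and M. A. Ahmad. Reinforcement learning under state and outcome uncertainty: A foundational distributional perspective. arXiv:2609.24103, 2026.
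- H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
- G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.
- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.
- E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research*, 26, 1978.
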